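# Minimax rates for agnostic learning of linear operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax excess risk of agnostic least squares regression between Hilbert spaces, up to universal constants, for every class of compact linear operators that is invariant under rotations of an infinite-dimensional input space. For the Schatten $p$-ball the rate is $n^{-2/\max\{4,\,p+2,\,2p-1\}}$. This solves an open problem of Raman, Subedi and Tewari, and shows that for $p>2$ neither the known upper bound nor the known lower bound is tight. The rate is attained by one pass of preconditioned stochastic gradient descent, whereas proper learners and ridge regression with a fixed parameter are polynomially slower for every $p>2$. We also find the rate for any amount of additional unlabelled data. Although the input distribution is arbitrary, such data improve the exponent precisely when $p>3$.

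## 1 Introduction/Motivation

Linear maps between infinite-dimensional spaces are learnt from data in functional regression, inverse problems and the numerical solution of differential equations. Optimal rates are available when the regression function satisfies a source condition and the input covariance has a prescribed decay (Li et al., 2022; Jin et al., 2022). In the agnostic setting the data are only assumed to be bounded, and the learner must predict nearly as well as the best operator in a given class.

The basic classes in this setting are the Schatten balls. Tabaghi et al. (2019) proved that the Schatten $p$-ball can be learnt at the rate $n^{-1/\max\{2,p\}}$. Raman et al. (2024) proved a lower bound of order $\max\{n^{-1/(p-1)},n^{-2/p}\}$. These bounds differ polynomially for every $p\in[1,\infty)$, and Raman et al. leave the optimal rates as an open problem (their Section 4.1).

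In this paper we show that the optimal rate is

$$
n^{-1/2}\quad(1\le p\le2),\qquad n^{-2/(p+2)}\quad(2\le p\le3),\qquad n^{-2/(2p-1)}\quad(p\ge3).
$$

This is a case of a general formula: each singular value of the competing operator costs an explicit number of samples, and the costs add. The upper bound uses an estimator that takes larger steps in directions it has rarely seen. The lower bound hides rare inputs with clean labels among more frequent inputs whose labels are noise.

## 2 Background

This section fixes the learning problem and the classes that we study.

### 2.1 Agnostic vector-valued regression

Let $\mathcal H$ and $\mathcal V$ be real separable Hilbert spaces, with $\mathcal H$ infinite-dimensional. A pair $(X,Y)\in\mathcal H\times\mathcal V$ has an unknown law $P$ with $\|X\|\le1$ and $\|Y\|\le1$. The risk of $f:\mathcal H\to\mathcal V$ is $R(f)=\mathbb E\|Y-f(X)\|^2$.

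The learner receives $n$ pairs and $N-n\ge0$ further inputs, all drawn independently, and may return any predictor $\hat f$. The minimax excess risk of a class $\mathcal F$ is

$$
\mathcal E_{n,N}(\mathcal F)=\inf_{\hat f}\sup_P\Big\{\mathbb E R(\hat f)-\inf_{A\in\mathcal F}R(A)\Big\}.
$$

We write $r=N/n$. Ordinary supervised learning is the case $r=1$.

### 2.2 Rotation-invariant classes

Let $(v\otimes h)x=\langle h,x\rangle v$ and $\Sigma=\mathbb E\,X\otimes X$. A compact operator has a singular value decomposition $A=\sum_js_j\,v_j\otimes h_j$. Its Schatten norms are $\|A\|_p=(\sum_js_j^p)^{1/p}$, and $\|A\|$ is its operator norm. We put $\mathcal S_p=\{A:\|A\|_p\le1\}$. Whenever $\mathcal S_p$ is discussed, $\mathcal V$ is also infinite-dimensional.

**Definition.** A nonempty class $\mathcal F$ of compact operators is *rotation-invariant* if $AU\in\mathcal F$ for every $A\in\mathcal F$ and every unitary $U$ on $\mathcal H$.

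Any class defined by constraints on singular values is rotation-invariant. So is the unit ball of operators from $\mathcal H$ into a space compactly embedded in $\mathcal V$.

## 3 Estimating the operator

We first bound the risk of stochastic gradient descent for a general step operator, and then choose that operator from unlabelled inputs.

### 3.1 A second-order risk bound

Let $M$ be a positive invertible operator on $\mathcal H$, and let $\Pi$ be the projection onto the unit ball of $\mathcal V$. From $m$ pairs, compute

$$
\hat A_0=0,\qquad \hat A_k=\hat A_{k-1}+(Y_k-\hat A_{k-1}X_k)\otimes MX_k,\qquad \hat f(x)=\frac1m\sum_{k=1}^m\Pi(\hat A_kx).\tag{1}
$$

**Lemma 3.1 (Proof in App. A.1).** *Let $M$ be fixed with $\|M\|\le1/2$, and let $\tau_j$ be the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$. For every Hilbert–Schmidt operator $A$,*

$$
\mathbb ER(\hat f)\le R(A)+\frac{\|AM^{-1/2}\|_2^2}{m}+8\sum_j\min\{\tau_j,m\tau_j^2\}.
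$$

The proof separates the mean iterate from its fluctuations, a standard step for this recursion (Bach and Moulines, 2013). Squared eigenvalues appear in the bounds of Zou et al. (2021) under a fourth-moment condition. Here clipping makes such a condition unnecessary. Clipping is a familiar device in distribution-free regression (see Mourtada et al., 2021).

### 3.2 The step operator

Fix a target accuracy $\epsilon\in(0,1)$. Take $u=\min\{\lceil rm\rceil,\lfloor m/\epsilon\rfloor\}$ inputs $X_i'$, independent of the $m$ pairs, and set

$$
G=\sum_{i=1}^uX_i'\otimes X_i',\qquad t=\sqrt{\epsilon u/m},\qquad M=\tfrac14\big(\epsilon I+t\,(I+G)^{-1/2}\big).\tag{2}
$$

The inverse square root resembles the preconditioner of AdaGrad (Duchi et al., 2011). Let $\hat f_\epsilon$ be the estimate (1) with this choice of $M$.

Define the *cost* of a singular value by $\phi_\epsilon(s)=0$ for $s\le\epsilon$, and

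$$
\phi_\epsilon(s)=\max\left\{\min\Big\{\frac{s^2}{\epsilon^2},\frac{s^4}{\epsilon^3}\Big\},\ \frac{s^2}{\epsilon^{3/2}\sqrt r}\right\}\qquad\text{for }s>\epsilon.
$$

The cost of an operator is $\Phi_\epsilon(A)=\sum_j\phi_\epsilon(s_j)$. It is finite and non-increasing in $\epsilon$. For $r=1$ there are four regimes:

| Range of $s$ | $[0,\epsilon]$ | $(\epsilon,\epsilon^{3/4}]$ | $(\epsilon^{3/4},\epsilon^{1/2}]$ | $(\epsilon^{1/2},\infty)$ |
|---|---|---|---|---|
| $\phi_\epsilon(s)$ | $0$ | $s^2/\epsilon^{3/2}$ | $s^4/\epsilon^3$ | $s^2/\epsilon^2$ |

**Theorem 3.2 (Proof in App. A.2).** *For every $P$ and every compact operator $A$,*

$$
\mathbb ER(\hat f_\epsilon)\le R(A)+\epsilon\Big(16+\frac{8\,\Phi_\epsilon(A)}m\Big).
$$

## 4 Optimal rates for operator classes

The cost $\Phi_\epsilon$ is also a lower bound on the sample size. We state this result, compare it with the known rates, and discuss its consequences and assumptions.

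### 4.1 Minimax theorems

Define $\epsilon_{n,N}(A)=\inf\{\epsilon\in(0,1):\Phi_\epsilon(A)\le n\}$, with $\inf\emptyset=1$.

**Theorem 4.1 (Proof in App. A.3 and B).** *For every rotation-invariant class $\mathcal F$ and all $N\ge n\ge2$,*

$$
\frac1{200}\sup_{A\in\mathcal F}\epsilon_{n,N}(A)\ \le\ \mathcal E_{n,N}(\mathcal F)\ \le\ 40\sup_{A\in\mathcal F}\epsilon_{n,N}(A).
$$

**Corollary 4.2 (Proof in App. C).** *For $1\le p<\infty$ and $N\ge n\ge2$, let*

$$
\bar\epsilon=\max\big\{n^{-1/2},\ n^{-2/(p+2)},\ n^{-1/(p-1)},\ (nN)^{-1/(2p-1)}\big\},
$$

*where the third term is omitted if $p=1$. Then $\bar\epsilon/800\le\mathcal E_{n,N}(\mathcal S_p)\le40\bar\epsilon$. In particular,*

$$
\mathcal E_{n,n}(\mathcal S_p)\asymp n^{-2/\max\{4,\,p+2,\,2p-1\}}.
$$

**State of the art.** Up to a rescaling of the outputs, $\mathcal E_{n,n}(\mathcal S_p)$ is the quantity studied by Raman et al. (2024). The bounds compare as follows.

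| | Lower bound (Raman et al.) | Upper bound (Tabaghi et al.) | Minimax rate |
|---|---|---|---|
| $1\le p\le2$ | $n^{-2/p}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $2<p\le3$ | $n^{-1/(p-1)}$ | $n^{-1/p}$ | $n^{-2/(p+2)}$ |
| $p>3$ | $n^{-1/(p-1)}$ | $n^{-1/p}$ | $n^{-2/(2p-1)}$ |

The first row is already determined by rank-one operators, and agrees with the scalar rate of Shamir (2015). For scalar classes with entropy of order $\epsilon^{-p}$, $p>2$, Rakhlin et al. (2017) obtain the well-specified rate $n^{-2/(p+2)}$. Their agnostic bounds have the exponents $1/p$ and $1/(p-1)$.

**Comparison.** An informal calculation explains the last exponent. Take $k\gg n$ equally likely orthogonal inputs with noiseless orthogonal labels. The best operator in $\mathcal S_p$ improves on the zero predictor by about $k^{-1/p}$. A learner gains about $n/k$ by memorising its sample. Balancing these gives the earlier bound $n^{-1/(p-1)}$.

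Now move half of the probability to about $n$ decoy inputs whose labels are noise. A test input that occurred once in the sample is a decoy except with probability about $n/k$. The learner must shrink the memorised label by this factor, and gains only $(n/k)^2$. The new balance is $n^{-2/(2p-1)}$.

### 4.2 Further consequences

**Unlabelled data.** Unlabelled inputs expose the decoys. For $N\ge n^2$, Corollary 4.2 gives the rate $n^{-2/\max\{4,p+2,2p-2\}}$, which is polynomially faster exactly when $p>3$. No such gain is possible in agnostic classification with a VC class, where the usual lower bound already has a known input distribution.

**Misspecification.** The same threshold determines when an incorrect model is costly.

**Proposition 4.3 (Proof in App. C).** *If $P$ is restricted to laws with $\mathbb E[Y\mid X]=AX$ for some $A\in\mathcal S_p$, the minimax rate is $n^{-2/\max\{4,p+2\}}$ for every $N\ge n$.*

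**Adaptation.** The class enters the estimator only through $\epsilon$, so it need not be known.

**Corollary 4.4 (Proof in App. C).** *There is a universal constant $c$ such that, for $N\ge n\ge3$, a single estimator satisfies, for every $P$,*

$$
\mathbb ER(\hat f)\le\inf_{A\text{ compact}}\big\{R(A)+c\,\epsilon_{n,N}(A)\big\}+\frac{c\log(2+\log_2n)}n.
$$

### 4.3 Assumptions

The upper bounds use only independence of the observations and boundedness of the data. Rotation invariance and the infinite dimension of $\mathcal H$ are needed only for the lower bound. The class need not be convex, bounded or invariant under rotations of the output space.

## 5 Proper learners and ridge regression

The rate $n^{-1/p}$ cannot be improved by a sharper analysis of the two standard estimators.

**Proposition 5.1 (Proof in App. C).** *Let $p\ge2$. Each of the following has worst-case expected excess risk at least $n^{-1/p}/18$ relative to $\mathcal S_p$:*

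1. *any learner whose output lies in $\mathcal S_p$, including empirical risk minimisation;*
2. *the minimiser of $\sum_{i\le n}\|Y_i-AX_i\|^2+\lambda\|A\|_2^2$, for any $\lambda>0$ that depends only on $n$ and $p$.*

Raman et al. (2024) show that the optimal online regret per round is also of order $n^{-1/p}$ for $p\ge2$. Statistical learning of $\mathcal S_p$ is therefore polynomially faster than online learning for every $p>2$.

## 6 Outlook

We have expressed the agnostic sample complexity of every rotation-invariant class through the singular values of its members. Three questions remain. Our bounds hold in expectation, and the optimal dependence on a confidence level is not determined. The estimate (1) is nonlinear because of clipping, and we do not know whether a linear operator outside the class can attain the same rates. Finally, decay assumptions on $\Sigma$ restrict the supply of decoys, and it would be useful to know how they change the cost $\phi_\epsilon$.

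---

# SUPPLEMENTARY

## A Upper bounds

### A.1 Proof of Lemma 3.1

Put $Z=M^{1/2}X$, $T=\mathbb E\,Z\otimes Z$ and $C=\mathbb E\,Y\otimes Z$. Then $\|Z\|^2\le1/2$ and $0\preceq T\preceq I/2$. The operator $T=M^{1/2}\Sigma M^{1/2}$ has the same nonzero eigenvalues as $\Sigma^{1/2}M\Sigma^{1/2}$.

Let $B=AM^{-1/2}$ and $B_k=\hat A_kM^{-1/2}$. Write $\ell(F)=\mathbb E\|Y-FZ\|^2$, a convex quadratic function of the Hilbert–Schmidt operator $F$. Recursion (1) becomes

$$
B_k=B_{k-1}(I-T)+C+\xi_k,
$$

where $\xi_k$ is $(Y_k-B_{k-1}Z_k)\otimes Z_k$ minus its conditional expectation given the first $k-1$ pairs.

**The mean.** Let $\bar B_k=\mathbb EB_k$. Its increment is

$$
\Delta_k=\bar B_k-\bar B_{k-1}=C-\bar B_{k-1}T=-\tfrac12\nabla\ell(\bar B_{k-1}).
$$

Expanding the quadratic, and then using convexity and $T\preceq I$, gives

$$
\begin{aligned}
\ell(\bar B_k)&=\ell(\bar B_{k-1})-2\|\Delta_k\|_2^2+\|\Delta_kT^{1/2}\|_2^2\\
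&\le\ell(B)-2\langle\Delta_k,\bar B_{k-1}-B\rangle-\|\Delta_k\|_2^2\\
&=\ell(B)+\|\bar B_{k-1}-B\|_2^2-\|\bar B_k-B\|_2^2 .
\end{aligned}
$$

Summing over $k$,

$$
\sum_{k=1}^m\ell(\bar B_k)\le mR(A)+\|B\|_2^2.\tag{3}
$$

**The fluctuations.** We have $B_k-\bar B_k=\sum_{i\le k}\xi_i(I-T)^{k-i}$, and the summands are orthogonal in $L^2$. A conditional variance is at most the corresponding second moment, so

$$
\begin{aligned}
\mathbb E\ell(B_k)-\ell(\bar B_k)&=\mathbb E\|(B_k-\bar B_k)T^{1/2}\|_2^2\\
&\le\sum_{i\le k}\mathbb E\Big[\|Y_i-B_{i-1}Z_i\|^2\,\langle Z_i,T(I-T)^{2(k-i)}Z_i\rangle\Big].
\end{aligned}
$$

Let $Q=\sum_{l=0}^{m-1}T(I-T)^{2l}$. On an eigenvector of $T$ with eigenvalue $\tau$, the eigenvalue of $Q$ is at most $\min\{1,m\tau\}$. Hence

$$
\langle Z,QZ\rangle\le\tfrac12,\qquad \mathbb E\langle Z,QZ\rangle\le d:=\sum_j\min\{\tau_j,m\tau_j^2\}.
$$

Put $b_k=\mathbb E(\|B_kZ\|-1)_+^2$, where $Z$ is independent of $B_k$. For $\|y\|\le1$ we have $\|y-v\|^2\le8+2(\|v\|-1)_+^2$. Consequently

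$$
\sum_{k=1}^m\big(\mathbb E\ell(B_k)-\ell(\bar B_k)\big)\le\sum_{i=1}^m\mathbb E\Big[\|Y_i-B_{i-1}Z_i\|^2\langle Z_i,QZ_i\rangle\Big]\le8md+\sum_{i=1}^mb_{i-1}.\tag{4}
$$

**Clipping.** For $\|y\|\le1$, the projection satisfies $\|y-\Pi v\|^2\le\|y-v\|^2-(\|v\|-1)_+^2$. Together with Jensen's inequality, this gives

$$
m\,\mathbb ER(\hat f)\le\sum_{k=1}^m\big(\mathbb E\ell(B_k)-b_k\big).
$$

Since $b_0=0$, the subtracted terms absorb the last sum in (4). Combining with (3) proves the lemma. ∎

### A.2 Proof of Theorem 3.2

Since $t\le1$, the operator (2) has $\|M\|\le1/2$. We apply Lemma 3.1 conditionally on $G$ and bound its terms.

**The eigenvalue sum.** Put $S=I+G$. Then $\Sigma^{1/2}M\Sigma^{1/2}=T_1+T_2$, where

$$
T_1=\tfrac\epsilon4\Sigma,\qquad T_2=\tfrac t4\Sigma^{1/2}S^{-1/2}\Sigma^{1/2}.
$$

In an eigenbasis of $T_1+T_2$, write $\tau_j=\tau_j'+\tau_j''$ for the diagonal entries of the two positive summands. If $\tau_j'\ge\tau_j''$, then $\tau_j\le2\tau_j'$. Otherwise $m\tau_j^2\le4m(\tau_j'')^2$. Thus

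$$
d\le2\operatorname{tr}T_1+4m\|T_2\|_2^2\le\frac\epsilon2+\frac{mt^2}4\|S^{-1/2}\Sigma\|_2^2,
$$

where we used $\operatorname{tr}(F^2)\le\|F\|_2^2$ with $F=S^{-1/2}\Sigma$.

Now write $u\Sigma=G+(u\Sigma-G)$. The two parts satisfy

$$
\|S^{-1/2}G\|_2^2\le\operatorname{tr}G\le u,\qquad \mathbb E\|S^{-1/2}(u\Sigma-G)\|_2^2\le\mathbb E\|u\Sigma-G\|_2^2\le u.
$$

It follows that $\mathbb E\|S^{-1/2}\Sigma\|_2^2\le4/u$. As $mt^2=\epsilon u$, we obtain

$$
8\,\mathbb Ed\le12\epsilon.\tag{5}
$$

**The comparator.** Split the singular value decomposition as $A=A_1+A_2+A_3$, according to whether $s_j>\sqrt\epsilon$, $\epsilon<s_j\le\sqrt\epsilon$, or $s_j\le\epsilon$. The three ranges are orthogonal, and $A'=A_1+A_2$ has finite rank. Moreover,

$$
\|Y-AX\|^2=\|Y-A'X\|^2-2\langle Y,A_3X\rangle+\|A_3X\|^2.
$$

Since $\|A_3\|\le\epsilon$, this gives

$$
R(A')\le R(A)+2\epsilon.\tag{6}
$$

**The penalty.** The operator $M$ is a function of $G$. Scalar inequalities therefore give both $M^{-1}\preceq4\epsilon^{-1}I$ and $M^{-1}\preceq4t^{-1}(I+G^{1/2})$. By Cauchy–Schwarz, $\operatorname{tr}(A_2^*A_2G^{1/2})\le\|A_2\|_4^2\sqrt u$. Hence

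$$
\|A'M^{-1/2}\|_2^2\le\frac{4\|A_1\|_2^2}\epsilon+\frac{4\|A_2\|_2^2}t+4\sqrt{\frac m\epsilon}\,\|A_2\|_4^2.\tag{7}
$$

A singular value of $A_1$ satisfies $s^2/\epsilon=\epsilon\phi_\epsilon(s)$. A singular value of $A_2$ satisfies $s^4\le\epsilon^3\phi_\epsilon(s)$. It also satisfies $s^2/t\le\sqrt2\,\epsilon\phi_\epsilon(s)$, as the two possible values of $u$ show:

- If $u=\lceil rm\rceil$, then $t\ge\sqrt{\epsilon r}$, and the last term in the definition of $\phi_\epsilon$ gives the claim.
- If $u=\lfloor m/\epsilon\rfloor$, then $t\ge1/\sqrt2$, and $s^2\le s^4/\epsilon^2\le\epsilon\phi_\epsilon(s)$.

Write $\Phi=\Phi_\epsilon(A)$. Dividing (7) by $m$ and using $4\sqrt x\le2+2x$,

$$
\frac{\|A'M^{-1/2}\|_2^2}m\le\epsilon\Big(\frac{6\Phi}m+4\sqrt{\frac\Phi m}\Big)\le\epsilon\Big(2+\frac{8\Phi}m\Big).
$$

Lemma 3.1 applied to $A'$, with (5) and (6), completes the proof. ∎

### A.3 The upper bound in Theorem 4.1

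Let $\epsilon_*=\sup_{A\in\mathcal F}\epsilon_{n,N}(A)$. If $\epsilon_*=1$, the zero predictor suffices. Otherwise choose $\epsilon\in(\epsilon_*,1)$ and $m=\lfloor n/2\rfloor$. There remain $N-m\ge N/2\ge rm$ inputs, which is enough for (2).

By monotonicity, $\Phi_\epsilon(A)\le n\le3m$ for every $A\in\mathcal F$. Theorem 3.2 bounds the excess risk by $40\epsilon$. Let $\epsilon\downarrow\epsilon_*$. ∎

## B The lower bound

Fix $A=\sum_js_j\,v_j\otimes h_j\in\mathcal F$ and $\epsilon\in(0,1)$ with $\Phi_\epsilon(A)>n$. We prove that $\mathcal E_{n,N}(\mathcal F)\ge\epsilon/200$. This suffices, because $\Phi_\epsilon(A)>n$ whenever $0<\epsilon<\epsilon_{n,N}(A)$.

### B.1 Cells and comparators

We construct finitely many *cells*. A singular value $s_j\in(\epsilon,\sqrt\epsilon]$ gives one cell of amplitude $s_j$. A singular value $s_j>\sqrt\epsilon$ gives $\lfloor s_j^2/\epsilon\rfloor$ cells of amplitude $\sqrt\epsilon$.

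Cell $i$ has an amplitude $a_i\in(\epsilon,\sqrt\epsilon]$, a parent index $j(i)$, and a weight $w_i=\phi_\epsilon(a_i)/8$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

$$
W:=\sum_iw_i\ge\Phi_\epsilon(A)/16>n/16.\tag{8}
$$

Assign orthonormal inputs $e_i\in\mathcal H$ to the cells.

**Lemma B.1.** *For all $\sigma_i\in\{-1,0,1\}$ and $\delta>0$, some $A_\sigma\in\mathcal F$ satisfies $\|A_\sigma e_i-\sigma_ia_iv_{j(i)}\|\le\delta$ for every $i$.*

*Proof.* On $E=\operatorname{span}\{e_i\}$ define $Ke_i=\sigma_ia_ih_{j(i)}/s_{j(i)}$. By construction $\sum_{i:j(i)=j}a_i^2\le s_j^2$, so Cauchy–Schwarz gives $\|K\|\le1$.

The orthogonal complement of $\{h_j:s_j>\min(\delta,\epsilon)\}$ is infinite-dimensional and orthogonal to the range of $K$. The restriction of $A$ to it has norm at most $\delta$. Let $J$ be an isometry of $E$ into this complement. Then $K+J(I-K^*K)^{1/2}$ is an isometry on the finite-dimensional space $E$, and extends to a unitary $U$ on $\mathcal H$. Take $A_\sigma=AU$. ∎

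### B.2 Reduction to a single cell

Give the cells independent random states $(\nu_i,\theta_i)\in(0,\infty)\times[-1,1]$, whose laws are specified in B.3. Let $\Lambda$ be the measure with mass $3n$ at $(0,0)$ and mass $\nu_i(1\pm\theta_i)/2$ at $(e_i,\pm v_{j(i)})$. Its total mass is $|\Lambda|=3n+\sum_i\nu_i$. Under $P=\Lambda/|\Lambda|$, define the *gain*

$$
\Gamma(f)=|\Lambda|\big(R(0)-R(f)\big)=\sum_i\nu_i\big(2\theta_i\langle f(e_i),v_{j(i)}\rangle-\|f(e_i)\|^2\big)-3n\|f(0)\|^2 .
$$

Apply Lemma B.1 with $\sigma_i=\operatorname{sign}\theta_i$, where $\operatorname{sign}0=0$, and let $\delta\to0$. This gives

$$
\sup_{F\in\mathcal F}\Gamma(F)\ge\sum_i\gamma_i,\qquad \gamma_i=\nu_i\big(2|\theta_i|a_i-\sigma_i^2a_i^2\big).
$$

All the states used below have $\gamma_i\ge0$.

Consider a learner whose worst-case expected excess risk is $\mathcal E<\infty$. The point mass at $(0,0)$ shows that $\mathcal E\ge0$. Given the states, draw two independent Poisson processes: labelled points with intensity $\Lambda$, and unlabelled points with intensity $r$ times the input marginal of $\Lambda$. For every integer $k\ge1$, Cantelli's inequality gives

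$$
\mathbb P\big(\mathrm{Poisson}(3k)\le k-1\big)\le\frac{3k}{3k+(2k+1)^2}\le\frac14.
$$

With probability at least $1/2$, there are therefore at least $n$ labelled and $N$ unlabelled points.

On this event, order each process randomly, run the learner on the first $n$ labelled and $N-n$ unlabelled points, and call its output $\tilde f$. Otherwise put $\tilde f=0$. Conditional on the states and the two total counts, the points supplied to the learner are an independent sample from $P$ and its marginal. Hence

$$
\mathbb E\Gamma(\tilde f)\ge\frac12\sum_i\mathbb E\gamma_i-\mathcal E\Big(3n+\sum_i\mathbb E\nu_i\Big).\tag{9}
$$

Let $O_i$ record the numbers of positive, negative and unlabelled points in cell $i$. Given the state, these are independent Poisson variables with means $\nu_i(1+\theta_i)/2$, $\nu_i(1-\theta_i)/2$ and $r\nu_i$. The cells are independent, so the posterior of the $i$th state depends only on $O_i$. Maximising the posterior expected gain over the vector $\tilde f(e_i)$ yields

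$$
\mathbb E\Gamma(\tilde f)\le\sum_ig_i,\qquad g_i=\sum_o\frac{\big(\mathbb E[\nu_i\theta_i\mathbf 1\{O_i=o\}]\big)^2}{\mathbb E[\nu_i\mathbf 1\{O_i=o\}]}.\tag{10}
$$

**Lemma B.2.** *The law of each state can be chosen so that $\gamma_i\ge0$, $\mathbb E\nu_i\le2w_i$, and $\frac12\mathbb E\gamma_i-g_i\ge w_i\epsilon/4$.*

Given this lemma, (8), (9) and (10) imply

$$
\mathcal E\ge\frac{W\epsilon/4}{3n+2W}\ge\frac\epsilon{200},
$$

which is the lower bound in Theorem 4.1.

### B.3 Proof of Lemma B.2

We drop the index $i$ and distinguish two cases.

**Case 1: $a^2\ge\epsilon^{3/2}/\sqrt r$.** Here $w=a^4/(8\epsilon^3)$. Put $\beta=\epsilon/a<1$. Let $\nu=w$, and let $\theta=\pm\beta$ with equal probabilities. Since $a^2\le\epsilon$,

$$
\gamma=w(2\epsilon-a^2)\ge w\epsilon.
$$

Let $P_+$ and $P_-$ be the laws of $O$ under the two signs. The Hellinger affinity of Poisson laws with means $\mu,\mu'$ is $\exp(-(\sqrt\mu-\sqrt{\mu'})^2/2)$. Therefore

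$$
\sum_o\sqrt{P_+(o)P_-(o)}=\exp\Big(-w\big(1-\sqrt{1-\beta^2}\big)\Big)\ge1-w\beta^2 .
$$

It follows that

$$
g=\frac{w\beta^2}2\sum_o\frac{(P_+(o)-P_-(o))^2}{P_+(o)+P_-(o)}\le w\beta^2\sum_o\Big(\sqrt{P_+(o)}-\sqrt{P_-(o)}\Big)^2\le2w^2\beta^4=\frac{w\epsilon}4.
$$

Thus $\gamma/2-g\ge w\epsilon/4$.

**Case 2: $a^2<\epsilon^{3/2}/\sqrt r$.** Here $w=a^2/(8\epsilon^{3/2}\sqrt r)$, so $rw<1/8$. Put $\rho=w\epsilon/a\le w$. With probability $rw$, the cell is a decoy with state $(1/r,0)$. Otherwise its state is $(\rho,\pm1)$, with a uniform sign.

Then $\mathbb E\nu\le w+\rho\le2w$. A decoy has $\gamma=0$, and the other states have $\gamma=\rho(2a-a^2)\ge w\epsilon$. Hence $\mathbb E\gamma\ge7w\epsilon/8$.

The numerator in (10) vanishes when no label is observed, by symmetry. It also vanishes when both signs are observed, since the cell is then a decoy. For $o=(k,0,l)$ or $o=(0,k,l)$ with $k\ge1$,

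$$
\big|\mathbb E[\nu\theta\mathbf 1\{O=o\}]\big|\le\frac\rho2\,\frac{\rho^k(r\rho)^l}{k!\,l!},\qquad \mathbb E[\nu\mathbf 1\{O=o\}]\ge\frac{w\,e^{-2}(2r)^{-k}}{k!\,l!}.
$$

The second inequality keeps only the contribution of the decoy state. Summing over both signs, $k\ge1$ and $l\ge0$, and using $r\rho\le1/8$ and $e^x-1\le xe^x$,

$$
g\le\frac{e^2\rho^2}{2w}\big(e^{2r\rho^2}-1\big)e^{r^2\rho^2}\le e^{2+3/64}\,\frac{r\rho^4}w\le\frac{8r\rho^4}w .
$$

The definitions of $w$ and $\rho$ give $r\rho^4=w^2\epsilon/64$, so $g\le w\epsilon/8$. Therefore $\frac12\mathbb E\gamma-g\ge5w\epsilon/16\ge w\epsilon/4$. ∎

## C Remaining proofs

**Proof of Corollary 4.2.** Let $D(\epsilon)=\sup_{\epsilon<s\le1}\phi_\epsilon(s)/s^p$. After division by $s^p$, both terms of the maximum defining $\phi_\epsilon$ are monotone on $(\epsilon,\sqrt\epsilon]$ and on $[\sqrt\epsilon,1]$. Checking the endpoints gives

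$$
D(\epsilon)=\max\big\{\epsilon^{-2},\ \epsilon^{-1-p/2},\ \epsilon^{1-p},\ r^{-1/2}\epsilon^{1/2-p}\big\}.
$$

Every $A\in\mathcal S_p$ has $\Phi_\epsilon(A)\le D(\epsilon)$. Conversely, for each $s\le1$ the class contains an operator with $\lfloor s^{-p}\rfloor$ singular values equal to $s$. So $\sup_{A\in\mathcal S_p}\Phi_\epsilon(A)\ge D(\epsilon)/2$.

We have $D(\bar\epsilon)=n$. The term $\epsilon^{1-p}$ can be dropped when $p\le3$, and all remaining exponents are at most $-1/2$. Hence $D(\epsilon)>2n$ for $\epsilon<\bar\epsilon/4$. This shows that

$$
\bar\epsilon/4\le\sup_{A\in\mathcal S_p}\epsilon_{n,N}(A)\le\bar\epsilon,
$$

and Theorem 4.1 applies. ∎

**Proof of Proposition 4.3.** Put $\epsilon_0=n^{-2/\max\{4,p+2\}}$. In App. A.2, use $A_1$ in place of $A'$. Since the model is well specified, $R(A_1)-R(A)=\mathbb E\|(A-A_1)X\|^2\le\epsilon$. Also $\|A_1\|_2^2\le\max\{1,\epsilon^{1-p/2}\}$. With $m=\lfloor n/2\rfloor$, the excess risk is at most

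$$
13\epsilon+\frac4m\max\{\epsilon^{-1},\epsilon^{-p/2}\},
$$

which is at most $25\epsilon_0$ at $\epsilon=\epsilon_0$.

For the lower bound, apply App. B with $\epsilon=\epsilon_0/4$. If $p\le2$, let $A$ have rank one and norm one. If $p>2$, let it have $\lfloor\epsilon^{-p/2}\rfloor$ singular values equal to $\sqrt\epsilon$. In both cases $\Phi_\epsilon(A)>n$, and every cell falls under Case 1 with $a=\beta=\sqrt\epsilon$. The regression function is then the operator $\sum_i\sigma_ia_i\,v_{j(i)}\otimes e_i$. Its singular values are at most those of $A$, so all laws used are well specified. ∎

**Proof of Corollary 4.4.** Let $m=\lfloor n/3\rfloor\ge n/5$. Use $m$ pairs and the $N-2m\ge rm$ spare inputs to compute $\hat f_\epsilon$ for $\epsilon=2^{-k}$, $1\le k\le\lceil\log_2n\rceil$. Add the zero predictor, which gives $L\le2+\log_2n$ candidates.

Fix $A$. If $\epsilon_{n,N}(A)\ge1/2$, the zero predictor has risk at most $2\epsilon_{n,N}(A)$. Otherwise some grid point satisfies $\epsilon_{n,N}(A)<\epsilon\le2\epsilon_{n,N}(A)+1/n$, and Theorem 3.2 gives $\mathbb ER(\hat f_\epsilon)\le R(A)+56\epsilon$.

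For $\|y\|\le1$, the map $v\mapsto\exp(-\|y-v\|^2/8)$ is concave on the unit ball. The exponentially weighted average of the candidates, with learning rate $1/8$, therefore has regret at most $8\log L$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Run it on the remaining $m$ pairs and average its successive predictors. By independence and Jensen's inequality, the expected risk exceeds that of each candidate by at most $8(\log L)/m$. ∎

**Proof of Proposition 5.1.** Let $X$ be uniform on $k=16n$ orthonormal vectors $e_i$. Give $e_i$ the label $\sigma_iv_i$, where the $v_i$ are orthonormal and the signs are drawn once, independently and uniformly. The operator $k^{-1/p}\sum_i\sigma_i\,v_i\otimes e_i$ lies in $\mathcal S_p$. It improves on the zero predictor by at least $k^{-1/p}\ge n^{-1/p}/4$.

An output $\hat A\in\mathcal S_p$ improves on zero by at most $\frac2k\sum_i\sigma_i\langle v_i,\hat Ae_i\rangle$. Indices whose labels were not observed contribute zero in expectation. By Hölder's inequality for Schatten norms, the other indices contribute at most $2n^{1-1/p}/k\le k^{-1/p}/2$. For some choice of signs the expected excess risk is thus at least $n^{-1/p}/8$, which proves the first claim.

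At an input $e_i$ observed $\kappa$ times, ridge regression predicts the sum of the observed labels divided by $\kappa+\lambda$. Suppose $\lambda\ge n^{1/p}$. On the law above, its expected improvement on zero is at most $2\mathbb E\kappa/\lambda\le n^{-1/p}/8$. Its expected excess risk is again at least $n^{-1/p}/8$.

Suppose instead that $\lambda<n^{1/p}$. Let $X$ be uniform on $k=\lceil n^{1-1/p}\rceil$ orthonormal vectors, and let $Y=\pm v_1$ be independent uniform noise. The zero operator is optimal, and $\mu=\mathbb E\kappa=n/k$ lies in $[n^{1/p}/2,\,n^{1/p}]$. With $\kappa'\sim\mathrm{Binomial}(n-1,1/k)$, the expected excess risk is

$$
\mathbb E\frac{\kappa}{(\kappa+\lambda)^2}=\mu\,\mathbb E\frac1{(\kappa'+1+\lambda)^2}\ge\frac\mu{(\mu+1+\lambda)^2}\ge\frac{n^{-1/p}}{18},
$$

where the first inequality is Jensen's. ∎
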